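# Near-Optimal Sizes of Incremental Sketches for Two-way and Multi-way Associations

Claude

*Autonomous unpublished manuscript*

*A frequent word does not always need a large sketch. Suppose each word in a corpus of $D$ documents is sketched separately, with its own budget of at least $\log D$ bits, and we want the contingency table of a fixed number of words. For every table and every choice of budgets, we determine the accuracy attainable by incremental sketches, those that can be updated when a document is added. The answer is an explicit formula, tight up to a factor $O(\log^4 D)$ in each word's budget.*

*The formula extends the variance formula of Li and Church. Document frequencies are replaced by effective frequencies, which come from reducing documents modulo a subgroup of the integer lattice. One linear sketch attains the bound for all tables and all budgets. For two words the original formula needs only a simple correction. For three words there can be several incomparable optimal ways to divide the space.*

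## 1 Introduction

Word associations are summarized by contingency tables. Li and Church (2005) showed how to estimate these tables from short sketches, each built from the postings of a single word. A central feature of their method is that different words may have sketches of different sizes. They recommend sizes proportional to document frequencies, propose a linear program for refining that choice, and observe that sampling performs poorly when a rare word meets a frequent one.

Their analysis concerns one algorithm. We ask the corresponding question about a whole class of algorithms: if word $i$ receives $k_i$ bits, what can be learned about the table? We answer it, up to logarithmic factors, for all incremental sketches and any fixed number of words. The table is arbitrary. It may be dense or sparse, and its cells may be empty or differ by many orders of magnitude.

### 1.1 An Example: Three Frequent Words

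In Table 1, the third word occurs when exactly one of the first two does, apart from a few exceptions. The tables $x$ and $y$ have the same margins. We want to tell whether there are $t$ exceptions or $t+2\Delta$.

**Table 1.** Two three-way tables, with $\sqrt t\le\Delta\le t\le n$. The other cells are empty.

| Cell | 000 | 011 | 101 | 110 | 111 |
|---|---|---|---|---|---|
| $x$ | $n$ | $n$ | $n$ | $n$ | $t$ |
| $y$ | $n+\Delta$ | $n-\Delta$ | $n-\Delta$ | $n-\Delta$ | $t+2\Delta$ |

A joint random sample must have rate about $t/\Delta^2$, which costs about $nt/\Delta^2$ for each word. Our results show that, up to logarithmic factors, incremental sketches can do the job exactly when one of the following holds:

1. All three words have $(t/\Delta)^2$ bits. This does not depend on how frequent the words are.
2. Two of the words have $nt/\Delta^2$ bits. The remaining word then needs only polylogarithmic space.

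### 1.2 Sketching and Estimation

There are $D\ge2$ documents and $m\ge2$ words. Word $i$ has postings $P_i\subseteq\{1,\dots,D\}$. The *type* of a document is the vector in $V=\{0,1\}^m$ recording which words it contains. The *table* $x$ has $N=2^m$ cells, and $x_v$ is the number of documents of type $v$. The *margins* are $f_i=|P_i|$.

A *scheme with sizes* $k=(k_1,\dots,k_m)$ consists of maps $\mathrm{sk}_i$ from postings to sets $\Omega_i$ with $|\Omega_i|\le2^{k_i}$. It is *incremental* if there are maps $\tau_{i,j}:\Omega_i\to\Omega_i$ such that

$$\mathrm{sk}_i(P\cup\{j\})=\tau_{i,j}(\mathrm{sk}_i(P))\qquad\text{whenever } j\notin P. \tag{1}$$

All maps may depend arbitrarily on a shared random seed, whose length is not charged. The estimator sees the seed, the sketches, $D$ and the margins, and has unlimited computing power.

The Li–Church sketch, minwise hashing, HyperLogLog, Bloom filters and linear sketches are all incremental. So is any sketch for which the sketches of two disjoint sets determine the sketch of their union. Deletions are not required. Summaries compressed after construction, such as signs of random projections, are covered only at the size of the uncompressed state.

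Throughout, the words are numbered so that

$$k_1\ge k_2\ge\dots\ge k_m\ge\log D. \tag{2}$$

Logarithms have base 2. We fix $m$ and an error parameter $0<\varepsilon<1/10$. All constants, including those in $O(\cdot)$, depend only on these two.

We write $\mathcal P_x$ for the joint law of the seed and the sketches when the corpus is uniformly random among those with table $x$. If $\|\mathcal P_x-\mathcal P_y\|_1\le\varepsilon$ and the margins agree, every test between $x$ and $y$ errs with probability at least $1/2-\varepsilon/4$ on some corpus.

## 2 The Li–Church Sketch and Other Earlier Work

Following Broder (1997), Li and Church permute the document IDs and keep the first $k_i$ postings of word $i$. The sketches yield a random sample of documents at rate about $\min_i k_i/f_i$. For two words, with cells $(a,b,c,d)=(x_{11},x_{10},x_{01},x_{00})$, their estimator has

$$\operatorname{Var}(\hat a)\approx\frac{\max(f_1/k_1,\ f_2/k_2)-1}{1/a+1/b+1/c+1/d}. \tag{3}$$

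They give a similar formula for multi-way tables. In (3), $k_i$ counts IDs, each of which takes about $\log D$ bits. Later work developed more compact sketches and better estimators; see Ertl (2021).

The closest lower bounds are those of Pagh, Stöckel and Woodruff (2014), who nearly determined the worst-case space for multi-way intersections in terms of set size and intersection size. Ghazi, Kamath and Sudan (2016) characterized two-party communication for all problems on $2\times2$ tables, up to polynomial factors and an additive logarithm. Sharp two-party results include gap Hamming distance (Chakrabarti and Regev, 2012) and correlation estimation (Hadar et al., 2019). These lower bounds do not need assumption (1), but they do not describe individual multi-way tables or trade-offs among unequal sizes. Inference under separate rate constraints is an old question in information theory (Han and Amari, 1998).

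Our upper bound uses known coding ideas. Decoding with side information is due to Slepian and Wolf (1973), and decoding a modular sum to Körner and Marton (1979). Krithivasan and Pradhan (2011) developed staged decoding over Abelian groups. Eppstein et al. (2011) combined geometric subsampling with linear recovery to estimate set differences. Related algebraic structure appears in the integer-combination problem of Braverman et al. (2016), the harmonic sketches of Wang (2024), and the Abelian embeddings of Bhangale et al. (2024).

Our main contribution is the matching lower bound. It builds on the information and Hellinger distance method of Bar-Yossef et al. (2004). Cohen et al. (2024) also use the fact that random background documents conceal a typical insertion. Known reductions from streaming algorithms to linear sketches (Li, Nguyen and Woodruff, 2014; Kallaugher and Price, 2020) use deletions, which are unavailable here.

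## 3 Generalizing the Variance Formula, from Frequencies to Effective Frequencies

Li and Church recover the full type of each sampled document. It can be much cheaper to recover the type only modulo a subgroup $L\le\mathbb Z^m$. Call cells $u,w$ *congruent* if $u-w\in L$. This partitions $V$ into *classes*.

**The cost of $L$.** Let $v_{\le i}$ and $L_{\le i}$ denote projections to the first $i$ coordinates. If $u$ and $w$ are not congruent, we say that word $i$ *separates* them when $i$ is the least index with $(u-w)_{\le i}\notin L_{\le i}$. The *effective frequency* of word $i$ in table $x$ is

$$n_i(L)=\max\{\min(x_u,x_w):\ \text{word } i \text{ separates } u \text{ and } w\}, \tag{4}$$

with an empty maximum equal to zero. The affordable sampling rate is

$$R(L)=\min\Big(1,\ \min_i k_i/n_i(L)\Big).$$

**The value of $L$.** We will observe the class counts of the sample and also the margins of the sample. Let $\Phi_L$ be the space of real functions on $V$ spanned by the class indicators and the coordinates $v_1,\dots,v_m$. For tables $x,y$ with the same total and margins, put

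$$\chi_L(x,y)=\max_{\varphi\in\Phi_L}\frac{\big(\sum_v(y_v-x_v)\varphi(v)\big)^2}{\sum_v(x_v+y_v)\varphi(v)^2}. \tag{5}$$

Here and below, $0/0=0$ and $c/0=\infty$ for $c>0$. For $L=\{0\}$, this is the chi-squared quantity $\chi_0=\sum_v(y_v-x_v)^2/(x_v+y_v)$.

The formula that replaces (3) is

$$\boxed{\ J_k(x,y)=\max_{L\le\mathbb Z^m}\ \frac{\chi_L(x,y)}{\big(\max_i n_i(L)/k_i-1\big)_+}\ } \tag{6}$$

where the effective frequencies are computed in $x$. Each term equals $\chi_LR(L)/(1-R(L))$. There are only $O(1)$ distinct terms, as Section 5.1 shows.

**Theorem 1 (attainability).** *For fixed $m,\varepsilon$ and sizes satisfying (2), there is a linear sketch that stores $O(k_i\log^2D)$ bits for word $i$, together with an estimator that outputs a set $\mathcal C$ of tables having the correct total and margins. For every corpus, with table $x$, with probability at least $1-\varepsilon$,*

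$$x\in\mathcal C\qquad\text{and}\qquad J_k(x,y)\le1\ \text{ for every } y\in\mathcal C .$$

*The sketch of a word does not depend on the other words or on their sizes.*

**Theorem 2 (optimality).** *For fixed $m,\varepsilon$ there is an integer $\Lambda=O(\log^2D)$ with the following property. Let $k$ satisfy (2), and let $x,y$ have total $D$ and the same margins. If $J_{\Lambda k}(x,y)\le1$, then every incremental scheme with sizes $k$ has*

$$\|\mathcal P_x-\mathcal P_y\|_1\le\varepsilon .$$

*This holds even for a scheme designed for the particular pair $x,y$.*

### 3.1 How Should the Space Be Divided?

By (6), $J_k(x,y)>1$ exactly when some $L$ satisfies

$$\chi_L(x,y)>0\qquad\text{and}\qquad k_i>\frac{n_i(L)}{1+\chi_L(x,y)}\quad\text{for all } i. \tag{7}$$

If (7) holds, the sketch of Theorem 1 distinguishes $x$ from $y$: answer "$y$" when $y\in\mathcal C$. If (7) fails even for $\Lambda k$, no incremental scheme with sizes $k$ distinguishes them. Thus (7) describes all sufficient allocations, within a factor $O(\log^2D)$ in each direction.

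The theorems also give one sketch for all tasks.

**Corollary 3.** *For fixed $m,\varepsilon$ and sizes satisfying (2), consider any task whose acceptable answers depend only on the table. Suppose an incremental scheme with sizes $k$ solves it with probability at least $p$ on every corpus. Then the linear sketch of Theorem 1, with $O(k_i\log^4D)$ bits for word $i$, solves it with probability at least $p-2\varepsilon$.*

*Proof.* Apply Theorem 1 with sizes $\Lambda k$ and choose any $\hat x\in\mathcal C$. Draw a fresh sample from the given scheme's law $\mathcal P_{\hat x}$, and run its estimator on that sample. With probability at least $1-\varepsilon$, $\hat x$ exists and $J_{\Lambda k}(x,\hat x)\le1$. In that case $\|\mathcal P_x-\mathcal P_{\hat x}\|_1\le\varepsilon$ by Theorem 2. ∎

The corollary covers cell counts, resemblance, cosine, likelihood ratio tests and the choice of a join order.

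## 4 Evaluating the Formula

One observation does most of the work. If $u,w$ agree on all words before $i$ and are not congruent, they are separated by a word $i'\ge i$. By (2),

$$R(L)\le k_i/\min(x_u,x_w). \tag{8}$$

### 4.1 Two-way Associations and Highest-order Interactions

Let $g_i$ be the largest value of $\min(x_u,x_w)$ over pairs of cells that differ only in word $i$.

**Proposition 4.** *Suppose $y_v-x_v=\Delta(-1)^{v_1+\dots+v_m}$ with $\Delta\ne0$. Then*

$$\frac{\chi_0}{(\max_i f_i/k_i-1)_+}\le J_k(x,y)\le\frac{\chi_0}{(\max_i g_i/k_i-1)_+}.$$

*For $m=2$ the second inequality is an equality.*

*Proof.* The first inequality follows from $n_i(\{0\})\le f_i$.

If $L$ contains a coordinate unit vector, then $y-x$ sums to zero on every class. Its margins are also zero, so $\chi_L=0$. For any other $L$, (8) gives $R(L)\le k_i/g_i$ for all $i$, and $\chi_L\le\chi_0$. This proves the second inequality.

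Let $m=2$. By symmetry assume $\min(a,d)\ge\min(b,c)$. If $\min(a,d)\le g_1$, then $L=\{0\}$ has $n_1=g_1$ and $n_2=g_2$. Otherwise $b,c<\min(a,d)$, so $g_1=g_2=\max(b,c)$. The subgroup generated by $(1,1)$ then has $n_1=0$ and $n_2=g_2$, and its space $\Phi_L$ contains all functions on $V$. In both cases the upper bound is attained. ∎

For two words, every change that preserves the margins has this form. So the correction to (3) is to replace $f_1$ and $f_2$ by

$$g_1=\max\{\min(a,c),\min(b,d)\},\qquad g_2=\max\{\min(a,b),\min(c,d)\}.$$

When $g_i$ is comparable to $f_i$, the Li–Church sizes are optimal among incremental sketches, up to logarithmic factors. In particular, when $b$ and $d$ are both at least a constant fraction of $f_1$, no incremental sketch escapes the cost of the frequent first word, however rare the second word is.

### 4.2 The Three-word Example

On the five cells of Table 1, the changes that preserve the total and margins form a one-dimensional space. Hence $\chi_L=0$ if $y-x$ sums to zero on every class, and $\chi_L=\chi_0=\Theta(\Delta^2/t)$ otherwise.

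Two subgroups have $\chi_L=\chi_0$ and are worth noting. The vectors with even coordinate sum give $(n_1,n_2,n_3)=(0,0,t)$. The multiples of $(0,0,1)$ give $(n,n,0)$.

Now suppose $R(L)>\max(k_3/t,\ k_2/n)$. By (8), $000$ is congruent to $011$, and $101$, $110$, $111$ are congruent to each other. Then $\chi_L=0$. Therefore

$$J_k(x,y)=\frac{\chi_0}{\big(\min(t/k_3,\ n/k_2)-1\big)_+},$$

which gives the two alternatives of Section 1.1.

The second alternative shows why sample margins appear in (5). The two large sketches predict how many sampled documents should contain the remaining word. That word's count in the sample then reveals the number of sampled exceptions.

## 5 The Proposed Sketch

This section proves Theorem 1. We use large constants $C_1,C_2,C_3,B$, chosen in that order. The constant $C_2$ is a power of two.

### 5.1 Construction

The quantities (4) and (5) depend on $L$ only through the list of triples $(u,w,i)$ with $(u-w)_{\le i}\in L_{\le i}$. There are finitely many such lists. Fix one subgroup for each.

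A nonzero element of a finitely generated Abelian group $G$ lies outside $QG$ for some integer $Q$, and then also for every multiple of that integer. So there is a single $Q=Q(m)\ge2$ for which replacing each fixed subgroup by $L+Q\mathbb Z^m$ changes no list. It therefore suffices to consider the finite family $\mathcal L$ of subgroups containing $Q\mathbb Z^m$.

Give each document an independent uniform number in $[0,1]$. For each *level* $r\in\{1,1/2,\dots,2^{-\lceil\log D\rceil}\}$, let $S_r$ be the set of documents whose number is at most $r$. Let $A$ be a matrix with $D$ columns and independent uniform entries in $\mathbb Z/Q\mathbb Z$. At each level, word $i$ stores:

1. the sample margin $|P_i\cap S_r|$;
2. the first $\kappa_i=\lceil Ck_i\log D\rceil$ entries of $A\mathbf 1_{P_i\cap S_r}$, modulo $Q$.

The constant $C$ is chosen last. The total is $O(k_i\log^2D)$ bits.

### 5.2 Recovering a Sample Modulo $L$

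Fix $L\in\mathcal L$ and a level $r$. Put $G_i=\mathbb Z^i/L_{\le i}$, with $G_0$ trivial. Let $c_i(j)\in G_i$ be the image of the first $i$ coordinates of the type of document $j$. We recover the sequences $c_1,\dots,c_m$ on $S_r$ in turn.

Given $c_{i-1}$, a *candidate* is a sequence $c\in G_i^{S_r}$ such that, for some map $g:G_{i-1}\to G_i$, we have $c(j)=g(c_{i-1}(j))$ with at most $C_1Bk_i$ exceptions. There are $2^{O(k_i\log D)}$ candidates.

Since $\kappa_1\ge\dots\ge\kappa_i$, the sketches of words $1,\dots,i$ determine $\sum_{j\in S_r}A_{aj}c_i(j)$ for every row $a\le\kappa_i$. The decoder accepts a candidate if it is the only one matching all these sums. Otherwise it gives up on this pair $(L,r)$.

The candidate list formed from the true $c_{i-1}$ is independent of $A$. A wrong candidate matches each row with probability at most $1/2$, independently across rows. For large $C$, a union bound shows that with probability at least $1-\varepsilon/4$ no wrong candidate matches, for any $L,r,i$. On this event the decoder never errs. It succeeds exactly when the true sequence is a candidate at every stage.

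Let $r_L$ be the largest level at which decoding succeeds. Let $r_0$ be the least level that is at least $\min(1,BR(L))$. Because $R(L)\ge1/D$, we have $r_0\le2BR(L)$. We claim that, except with further probability $\varepsilon/2$,

$$r_0\le r_L<C_2r_0\qquad\text{for all } L\in\mathcal L. \tag{9}$$

For the first inequality, choose $g$ as follows. Among cells with a given image in $G_{i-1}$, take one with the largest count, and predict its image in $G_i$. Every wrongly predicted cell has at most $n_i(L)$ documents. The expected number of exceptions at level $r_0$ is thus at most $r_0Nn_i(L)\le2BNk_i$. Markov's inequality applies for large $C_1$.

For the second inequality, we may assume $C_2r_0\le1$. Then $r_0\ge BR(L)$, and $R(L)=k_i/n_i(L)$ for some $i$. Take two cells attaining (4). At level $C_2r_0$, each has at least $C_2Bk_i$ sampled documents in expectation. For large $C_2$, Chebyshev's inequality shows that both have more than $C_1Bk_i$, except with arbitrarily small constant probability. Every map $g$ is wrong on one of these two cells. Decoding therefore fails at this level and all larger ones.

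### 5.3 The Confidence Set

Let $s$ be the table of the sample at level $r_L$. The decoder knows its class counts and margins, so it knows $\sum_vs_v\varphi(v)$ for every $\varphi\in\Phi_L$.

Let $\mathcal C$ consist of the tables $y$ with the correct total and margins such that

$$\Big(\sum_v(s_v-r_Ly_v)\varphi(v)\Big)^2\le C_3\,r_L(1-r_L)\sum_vy_v\varphi(v)^2 \tag{10}$$

for every decoded $L$ and every $\varphi\in\Phi_L$.

At a fixed level $r$, the statistic $\sum_v(s_v-rx_v)^2/x_v$ has mean at most $Nr(1-r)$. The number of levels allowed by (9) is bounded independently of $B$. For large $C_3$, with probability at least $1-\varepsilon/4$ the statistic is at most $C_3r(1-r)$ at all those levels. The Cauchy–Schwarz inequality then gives $x\in\mathcal C$.

If both $x$ and $y$ satisfy (10), the triangle inequality gives

$$\chi_L(x,y)\le2C_3(1-r_L)/r_L .$$

If $r_L=1$, then $\chi_L=0$. Otherwise $r_L\ge BR(L)$ and $R(L)\le1/2$, so

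$$\chi_L\frac{R(L)}{1-R(L)}\le\frac{4C_3}{B}\le1$$

for large $B$. This proves Theorem 1. ∎

## 6 When Will No Incremental Sketch Work?

We now prove Theorem 2. It suffices to prove the bound for each fixed seed, so we take the scheme to be deterministic.

The plan is to change $x$ into $y$ by moves that preserve the margins, as in the study of contingency tables by Diaconis and Sturmfels (1998). Large cells supply randomness that conceals each move. Simply adding the effects of the changed documents would give too weak a bound. The key step, Lemma 7, shows that these effects cancel like independent errors.

Put $z=x+y$ and $\delta=y-x$. Write $[v]$ for the unit vector of $\mathbb Z^V$ at cell $v$. For $\xi\in\mathbb Z^V$, write $\bar\xi=\sum_v\xi_vv\in\mathbb Z^m$ for its margins.

We use the Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It does not increase under Markov kernels, and $H^2(\mu,\nu)\le\|\mu-\nu\|_1$. If a fair bit $b$ selects whether $S$ has law $\mu$ or $\nu$, the mutual information $I(b;S)$ is within absolute constant factors of $H^2(\mu,\nu)$ (Topsøe, 2000).

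### 6.1 The Finest Affordable Subgroup

Call $L$ *admissible at rate* $r>0$ if $r\,n_i(L)<k_i$ for all $i$.

Start from $\{0\}$. While the current subgroup is not admissible, choose cells $h,h'$, separated by some word $i$, with

$$r\min(x_h,x_{h'})\ge k_i,$$

and adjoin $h-h'$. Each step merges classes, so the process stops within $N$ steps. Call the result $L_r$.

**Lemma 5.** *$L_r$ is the smallest subgroup admissible at rate $r$. As a function of $r$ it is increasing and right-continuous, equals $\{0\}$ for small $r$, and has fewer than $N$ jumps.*

*Proof.* Let $L$ be admissible and contain the current subgroup. If the next generator $h-h'$ were outside $L$, then relative to $L$ the pair would be separated by a word $i'\ge i$. This gives $r\,n_{i'}(L)\ge k_i\ge k_{i'}$, a contradiction. So $L_r\subseteq L$.

Monotonicity follows. Right-continuity and the value at small $r$ follow from the strict inequalities defining admissibility. Since $L_r$ is generated by differences of cells, every jump merges classes. ∎

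For any $L$, let $K_L$ be the space of real vectors supported on $\{v:z_v>0\}$ whose margins and class sums are all zero. With $\|e\|_z^2=\sum_ve_v^2/z_v$, the orthogonal complement of $K_L$ is $\{z\varphi:\varphi\in\Phi_L\}$. Hence

$$\chi_L=\min_{\gamma\in K_L}\|\delta-\gamma\|_z^2. \tag{11}$$

We also use *conformal decomposition* (Rockafellar, 1969). Every vector $\gamma$ in a subspace of $\mathbb R^N$ is a positive combination of at most $N$ vectors of minimal support in that subspace, each of whose nonzero entries has the sign of the corresponding entry of $\gamma$. The spaces $K_L$ come from a finite family of rational subspaces depending only on $m$. So the vectors in their decompositions can be taken to be integer vectors with entries $O(1)$.

### 6.2 Large Cells Conceal One Document

Until Section 6.5, fix $r$ smaller than a sufficiently small constant, and put $L=L_r$. A cell is *heavy* if $rz_v\ge\log D$, and *light* otherwise. A *heavy pair* consists of two distinct congruent heavy cells.

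List the heavy pairs, beginning with those used to construct $L_r$. Put $k_{m+1}=\log D$. Each pair $(h,h')$ in the list has an index $i\le m+1$ such that

$$\begin{gathered}r\min(z_h,z_{h'})\ge k_i,\ \text{ and, on the words before } i,\\ h-h'\ \text{agrees with an integer combination of the earlier pair differences.}\end{gathered} \tag{12}$$

For pairs not used in the construction, take $i=m+1$. The coefficients can be taken to be $O(1)$, because there are finitely many possible lists.

We record one consequence:

$$\text{If a heavy pair differs in word } a,\text{ then some cell } h \text{ has } h_a=1 \text{ and } rz_h\ge k_a. \tag{13}$$

Indeed, the first such pair has index $i\le a$ in (12).

We build part of a corpus, called the *background*, from two kinds of documents. Let $c_0=1/(8N)$.

- For each heavy cell $h$, take $t_h$ *fixed documents* of type $h$, where $t_h$ is uniform on $\{0,\dots,\lfloor c_0z_h\rfloor\}$.
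- For each heavy pair $(h,h')$, take a group of $\lfloor c_0\min(z_h,z_{h'})\rfloor$ *coin documents*. A fair coin gives each one type $h$ or $h'$.

All choices are independent. The background uses at most $z_h/8$ documents of each heavy type $h$. IDs are assigned to all documents by a uniform permutation. We call the permutation and the numbers $t_h$ the *layout*, and write $\mathbb E$ for the average over layouts.

A *state* is a tuple $(\omega_1,\dots,\omega_m,q)$ consisting of the sketches and a tally $q\in\mathbb Z^V$. Inserting a new document $j$ of type $v$ applies a map $U_j^v$. This map applies $\tau_{i,j}$ for each $i$ with $v_i=1$, and adds $[v]$ to the tally. By (1), distinct new documents can be inserted into the state of an actual partial corpus in any order.

Given the layout, let $\nu_g$ be the law of the state formed from the fixed documents and the first $g$ coin groups.

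**Lemma 6.** *Let $j$ be a document outside the part of the background defining $\nu_g$. There are permutations $\pi_i$ of $\Omega_i$, depending on $g$, $j$ and the layout, with the following properties. Define an action of $\mathbb Z^V$ on states by*

$$T_j^\xi(\omega_1,\dots,\omega_m,q)=(\pi_1^{\bar\xi_1}\omega_1,\dots,\pi_m^{\bar\xi_m}\omega_m,\ q+\xi).$$

*Let $\mathcal G_j$ be the set of states with $\pi_i\omega_i=\tau_{i,j}\omega_i$ for all $i$. Then*

$$\mathbb E\,\nu_g(\mathcal G_j^c)=O(r), \tag{14}$$

$$\mathbb E\,H^2(T_j^\xi\nu_g,\nu_g)=O(r), \tag{15}$$

*whenever $\xi$ is an integer combination, with coefficients $O(1)$, of the vectors $[h]-[h']$ of the first $g$ pairs.*

*Proof.* We first show that an insertion is nearly injective. Let $S_a$ be the sketch of word $a$ under $\nu_g$. For each value of $\tau_{a,j}S_a$, select its most likely preimage. The map $\tau_{a,j}$ is injective on the selected values, so its restriction extends to a permutation $\pi_a$.

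For any distribution, one minus its largest probability is at most its entropy. Therefore

$$\Pr[\pi_aS_a\ne\tau_{a,j}S_a]\le\operatorname{Ent}(S_a\mid\tau_{a,j}S_a)=\operatorname{Ent}(S_a)-\operatorname{Ent}(\tau_{a,j}S_a).$$

If no heavy pair differs in word $a$, then $S_a$ is constant and the right side is zero. Otherwise take $h$ from (13). By symmetry of the IDs, inserting $j$ into word $a$ has the same average effect on its entropy as increasing $t_h$ by one. The average over $t_h$ telescopes, and is at most $k_a/(\lfloor c_0z_h\rfloor+1)=O(r)$. This proves (14).

On $\mathcal G_j$ the maps $U_j^v$ and $T_j^{[v]}$ agree. Also, $T_j$ preserves $H$. By (14) and the triangle inequality, (15) will follow from

$$\mathbb E\,H^2(U_j^h\nu_g,\ U_j^{h'}\nu_g)=O(r) \tag{16}$$

for each of the first $g$ pairs.

We prove (16) by induction on $g$. For the first $g-1$ pairs it follows from the previous stage, since adding the last coin group applies the same Markov kernel to both laws.

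Let $(h,h')$ be pair $g$, with index $i$ from (12). Enlarge its coin group by the document $j$. Let $b$ be the vector of its $n$ coins, so that $n\ge c_0k_i/r$. Let $S$ be the resulting state, and $S_{<i}$ its sketches of the words before $i$. By (2), the rest of $S$ has entropy $O(k_i)$. Since the coins are independent,

$$\sum_{j'}I(b_{j'};S)\le I(b;S)\le O(k_i)+\sum_{j'}I(b_{j'};S_{<i}\mid b_{-j'}). \tag{17}$$

By data processing, each term on the right is at most a constant times the squared Hellinger distance between $U_{j'}^h\nu_{g-1}$ and $U_{j'}^{h'}\nu_{g-1}$, both projected to the words before $i$.

By (12), there is a bounded combination $\xi$ of earlier pair vectors for which $\bar\xi$ agrees with $h-h'$ on those words. So $T_{j'}^{[h]}$ and $T_{j'}^{[h']+\xi}$ act identically on those words. Applying (14) and (15) at stage $g-1$ shows that each term has average $O(r)$.

The terms on the left of (17) all have the same average. Hence $\mathbb E\,I(b_j;S)=O(k_i/n+r)=O(r)$, which is (16). There are only $O(1)$ stages, so the constants remain bounded. ∎

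### 6.3 The Effects of Many Documents Cancel

An *elementary move* is a vector

$$\gamma=\sum_{t=0}^{\ell}\big([u_t]-[w_t]\big),\qquad\bar\gamma=0,\qquad\ell=O(1),$$

where $u_0\ne w_0$, and $(u_t,w_t)$ is a heavy pair for each $t\ge1$. We say that the cells $u_t,w_t$ are *involved* in the move. Only $u_0$ and $w_0$ may be light.

**Lemma 7.** *Let $\gamma$ be an elementary move, and let $p$ be a table with $p_h\ge z_h/4$ for all heavy cells. Let $1\le s\le p_{w_0}$ be an integer with $(\ell+1)s\le z_h/8$ for all involved heavy cells. If $Z\sim\operatorname{Bin}(s-1,1/2)$, then*

$$\big\|\mathrm E_Z\,\mathcal P_{p+(Z+1)\gamma}-\mathrm E_Z\,\mathcal P_{p+Z\gamma}\big\|_1=O\big(\sqrt{r/s}\big).$$

*Proof.* Let $\nu$ be the law of the state of the full background, given the layout. We add $s$ *signal documents*.

Each signal document independently draws a label $\alpha=(t,\pm)$ with probability $\beta_\alpha\pm\theta$, where $\theta$ is near zero. Here $\beta_{0,+}=1/2$, and the other $\beta_\alpha$ share the remaining $1/2$ equally. Label $(t,+)$ gives type $u_t$, and label $(t,-)$ gives type $w_t$.

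The sketches are updated with the true type. The tally is increased by

$$\xi_{t,-}=[w_t],\qquad\xi_{t,+}=[u_t]\ \ (t\ge1),\qquad\xi_{0,+}=[u_0]-\gamma .$$

Call this update $W_j^\alpha$. Because $\bar\gamma=0$, it agrees with $T_j^{\xi_\alpha}$ on $\mathcal G_j$.

The final tally $q$ satisfies $q\le p$. In a heavy cell $h$, the background and the signal each contribute at most $z_h/8$. The only light cell that can receive a contribution is $w_0$, and it receives at most $s$. Also, the entries of $q$ sum to the number of documents used.

Give the remaining documents the table $p-q$, and insert them. By (1), the finished sketches are a function of the layout and the state before this completion. The finished corpus has table $p+Y\gamma$, where $Y\sim\operatorname{Bin}(s,1/2+\theta)$ counts the labels $(0,+)$.

Averaged over layouts, the sketches therefore have law $\mathrm E_Y\mathcal P_{p+Y\gamma}$. Its derivative at $\theta=0$ is $s$ times the difference in the lemma. It remains to show that the derivative of the law of the state before completion has average $\ell_1$ norm $O(\sqrt{sr})$.

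Fix a layout and a signal document $j$, and insert $j$ first. Its contribution to the derivative is

$$\sum_{t=0}^{\ell}\big(W_j^{t,+}\nu-W_j^{t,-}\nu\big), \tag{18}$$

followed by the random insertions of the other signal documents.

We now cancel most of (18). Put $\zeta_t=\xi_{t,+}-\xi_{t,-}$ and $\lambda_t=\sum_{t'<t}\zeta_{t'}$. The $\zeta_t$ sum to zero, and for $t\ge1$ they are vectors of heavy pairs. So (15) applies to every $\lambda_t-\lambda_{t'}$.

Let $\nu'$ be the restriction of $\nu$ to $\mathcal G_j$, and define measures by the pointwise minimum

$$\mu_t=\min_{0\le t'\le\ell}T_j^{\lambda_t-\lambda_{t'}}\nu' .$$

Then $\mu_t\le\nu'$, $\ \mu_{t+1}=T_j^{\zeta_t}\mu_t$, and $\mu_{\ell+1}=\mu_0$. These measures live on $\mathcal G_j$, so

$$W_j^{t,+}\mu_t=W_j^{t,-}\mu_{t+1}.$$

Consequently (18) equals

$$\sum_t\big(W_j^{t,+}(\nu-\mu_t)-W_j^{t,-}(\nu-\mu_{t+1})\big). \tag{19}$$

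For a state $\omega$ in the support of $\nu$, set

$$\psi_j(\omega;t,+)=\frac{\nu(\omega)-\mu_t(\omega)}{\beta_{t,+}\,\nu(\omega)},\qquad\psi_j(\omega;t,-)=-\frac{\nu(\omega)-\mu_{t+1}(\omega)}{\beta_{t,-}\,\nu(\omega)} .$$

Then (19) is the image, under insertion of $j$, of the law of $(\omega,\alpha_j)$ weighted by $\psi_j$. Since $\mu_{\ell+1}=\mu_0$, the following sum telescopes:

$$\sum_\alpha\beta_\alpha\psi_j(\omega;\alpha)=0\qquad\text{for every }\omega. \tag{20}$$

The weights are also small. Since $0\le\mu_t\le\nu$,

$$\sum_\omega\frac{(\nu-\mu_t)^2}{\nu}\le4H^2(\nu,\mu_t)\le8\sum_{t'}\Big(H^2\big(\nu,T_j^{\lambda_t-\lambda_{t'}}\nu\big)+\nu(\mathcal G_j^c)\Big).$$

By Lemma 6, the second moment of $\psi_j$, averaged over layouts, is $O(r)$.

The state after all signal insertions does not depend on their order. So the whole derivative is the image of the law of $(\omega,\alpha_1,\dots,\alpha_s)$ weighted by $\sum_j\psi_j(\omega;\alpha_j)$. Given the layout and $\omega$, the summands are independent, and by (20) they have mean zero. The expected absolute value of their sum is therefore $O(\sqrt{sr})$. ∎

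### 6.4 From Smoothed Tables to Exact Tables

Call a table $p$ *$\eta$-central* if

$$(p_v-z_v/2)^2\le\eta z_v/r\qquad\text{for every } v .$$

For a heavy cell this implies $|p_v-z_v/2|\le\sqrt\eta\,z_v$.

**Lemma 8.** *Let $r\le\eta$, with $\eta$ smaller than a sufficiently small constant. If $p,p'$ are $\eta$-central tables and $p'-p\in K_L$, then*

$$\|\mathcal P_p-\mathcal P_{p'}\|_1=O\big(\sqrt\eta+\sqrt r\log D\big).$$

*Proof.* We first connect the tables by $O(1)$ *runs*, each of which repeats a single elementary move.

The vector $d=p'-p$ sums to zero on each class. So

$$d=\sum\Delta_{uw}\big([u]-[w]\big),$$

where the $\Delta_{uw}$ are nonnegative integers and the sum is over congruent pairs with $d_u>0>d_w$.

Consider a term containing a light cell. Since $u-w\in L$, we can complete $[u]-[w]$ to an elementary move by adding $O(1)$ vectors of heavy pairs. Apply this move $\Delta_{uw}$ times, and do the same for the other such terms.

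During these runs, light cells move monotonically from their values in $p$ to their values in $p'$. A light cell has smaller $z$-value than any heavy cell $h$, so $\Delta_{uw}\le2\sqrt{\eta z_h/r}$. All intermediate vectors are therefore nonnegative, $O(\eta)$-central tables.

The remaining difference is an integer vector of $K_L$ supported on heavy cells. Decompose it conformally and round the coefficients down. What is left after rounding is one further conformal integer vector of $K_L$, with entries $O(1)$. Each nonzero vector obtained has zero class sums and margins, so it is an elementary move involving only cells in its support. This supplies the remaining runs.

Now consider one run $p(a)=p(0)+a\gamma$, for $0\le a\le\Delta$ and $\Delta\ge1$. Its tables are $O(\eta)$-central, and by construction

$$\Delta=O\big(\sqrt{\eta z_v/r}\big)\qquad\text{for every involved cell } v. \tag{21}$$

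Let $M(a)$ be the smallest count of an involved cell in $p(a)$. Let $\sigma(a)$ be the largest of $0,1,2,4,\dots$ that is at most $c_1M(a)$, for a small constant $c_1$. Define

$$F(\sigma,a)=\mathrm E\,\mathcal P_{p(a+Z_\sigma)},\qquad Z_\sigma\sim\operatorname{Bin}(2\sigma,1/2)-\sigma .$$

For $\sigma\le\sigma(a)$, Lemma 7 with $s=2\sigma+1$ gives

$$\|F(\sigma,a'+1)-F(\sigma,a')\|_1=O\big(\sqrt{r/(\sigma+1)}\big). \tag{22}$$

If $\sigma(a)\ge1$, its hypotheses hold for all $|a'-a|\le\sigma(a)$, because $c_1$ and $\eta$ are small. If $\sigma(a)=0$, we use (22) only for $a'=a<\Delta$. Then $s=1$, and the heavy cells are large enough because $r$ is small. If $w_0$ is light, then $p(a)_{w_0}\ge1$ because $p(a+1)\ge0$.

Doubling a positive scale $\sigma$ adds an independent copy of $Z_\sigma$. By (22), this changes $F$ by

$$O\big(\mathrm E|Z_\sigma|\sqrt{r/\sigma}\big)=O(\sqrt r).$$

The same bound holds for changing the scale from $0$ to $1$.

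Travel from $F(0,0)$ to $F(0,\Delta)$, taking the step from $a$ to $a+1$ at scale $\min(\sigma(a),\sigma(a+1))$. Since $M$ is concave, the scale first rises and then falls. It doubles or halves $O(\log D)$ times. The total distance is

$$O(\sqrt r\log D)+O(\sqrt r)\sum_{v\text{ involved}}\ \sum_{a=0}^{\Delta}(1+p(a)_v)^{-1/2}.$$

It remains to show that each inner sum is $O(\sqrt{\eta/r})$. Let $C'$ be a large constant.

If $z_v\ge C'\eta/r$, centrality gives $p(a)_v\ge z_v/4$, and (21) gives the bound.

Otherwise $v$ is light, because $\eta$ is small. Then $\gamma_v=\pm1$, so the values $p(a)_v$ are distinct nonnegative integers. The sum is $O(\sqrt\Delta)$, and (21) gives $\Delta=O(\eta/r)$. ∎

### 6.5 Joining the Sampling Rates

We need a version of (11) that keeps the intermediate tables nonnegative.

**Lemma 9.** *For every $L$ there is $e\in\delta+K_L$ with $|e_v|\le z_v$ for all $v$ and $\|e\|_z^2=O(\chi_L)$.*

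*Proof.* Let $e^*\in\delta+K_L$ have squared norm $\chi_L$. Let $M$ be the largest $|e_v^*|$ among cells with $|e^*_v|>z_v$, or zero if there are none. Then $M\le\chi_L$.

Write $\delta-e^*=\sum_sc_s\gamma^s$ conformally, with bounded integer vectors $\gamma^s$, and put

$$e=e^*+\sum_s\min(c_s,M)\gamma^s .$$

Each $e_v$ lies between $e_v^*$ and $\delta_v$. It either equals $\delta_v$ or has moved at least $M$ toward it. Since $|\delta_v|\le z_v$, it follows that $|e_v|\le z_v$.

Also $|e_v-e_v^*|=O(M)$, so

$$\frac{e_v^2}{z_v}\le\frac{|e_ve_v^*|}{z_v}+O(M)\le\frac{e_v^2+(e_v^*)^2}{2z_v}+O(M).$$

Rearrange and sum over $v$. ∎

*Proof of Theorem 2.* Let $r_1<\dots<r_{t^*}$ be the jumps of $L_r$ in $(0,1/\Lambda]$. Put $L^0=\{0\}$ and $L^t=L_{r_t}$. Write $K_t$ and $\chi_t$ for the corresponding spaces and distances. The spaces increase with $t$, and the distances decrease.

The subgroup $L^{t-1}$ is admissible at every rate below $r_t$. With sizes $\Lambda k$, its affordable rate is therefore at least $\Lambda r_t$. Similarly, the affordable rate of $L^{t^*}$ is $1$. The hypothesis $J_{\Lambda k}(x,y)\le1$ gives

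$$\chi_{t-1}\le\frac1{\Lambda r_t}\quad(1\le t\le t^*),\qquad\chi_{t^*}=0. \tag{23}$$

If $t^*=0$, then $x=y$ and we are done. Otherwise take $e^t$ from Lemma 9 for $L^t$, and set

$$x^t=(z-e^t)/2,\qquad y^t=(z+e^t)/2 .$$

These are nonnegative real vectors, with $x^t-x\in K_t$ and $y^t-y\in K_t$. Since $K_0=\{0\}$, we have $x^0=x$ and $y^0=y$.

Decompose $x^t-x$ conformally in $K_t$ and round the coefficients down. This gives a nonnegative integer table $\tilde x^t\in x+K_t$ within $O(1)$ of $x^t$. Define $\tilde y^t$ in the same way from $y$. Consider the chain

$$x=\tilde x^0,\ \tilde x^1,\ \dots,\ \tilde x^{t^*},\ \tilde y^{t^*},\ \dots,\ \tilde y^1,\ \tilde y^0=y .$$

The tables $\tilde x^{t-1}$ and $\tilde x^t$ differ by an element of $K_t$. By Lemma 9, (23) and $\Lambda r_t\le1$, each of them satisfies

$$(p_v-z_v/2)^2=O\big(z_v(\chi_{t-1}+1)\big)=O\big(z_v/(\Lambda r_t)\big).$$

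So Lemma 8 applies with $r=r_t$ and $\eta=\Theta(1/\Lambda)$. The same holds on the $y$ side. It also holds for the middle link, with $r=r_{t^*}$, because $\delta\in K_{t^*}$.

There are fewer than $2N$ links. Hence

$$\|\mathcal P_x-\mathcal P_y\|_1=O\big(\log D/\sqrt\Lambda\big).$$

Taking $\Lambda$ to be a sufficiently large multiple of $\lceil\log^2D\rceil$ completes the proof. ∎

## 7 Conclusion

For a fixed number of words, formula (6) determines what incremental sketches can learn about a contingency table, up to logarithmic factors in each word's space. Three operations suffice to reach this limit: sample documents at a common rate, recover their types modulo a subgroup, and keep the margins of the sample. The proportional allocation of Li and Church survives in the form (7), with effective frequencies in place of document frequencies.

The results have limits. Theorem 2 uses the update property (1), and we have not proved it for arbitrary summaries. The constants depend on $m$ and have not been optimized. The decoder uses exhaustive search, so Theorem 1 bounds space but does not give fast estimation. We report no experiments.

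## References

Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

A. Bhangale, S. Khot, Y. P. Liu and D. Minzer. 2024. On approximability of satisfiable $k$-CSPs: VII. arXiv:2411.15136.

V. Braverman, S. R. Chestnut, D. P. Woodruff and L. F. Yang. 2016. Streaming space complexity of nearly all functions of one variable on frequency vectors. arXiv:1601.07473.

A. Z. Broder. 1997. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

A. Chakrabarti and O. Regev. 2012. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41(5).

E. Cohen, J. Nelson, T. Sarlós, M. Singhal and U. Stemmer. 2024. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. arXiv:2411.06370.

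P. Diaconis and B. Sturmfels. 1998. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26(1).

D. Eppstein, M. T. Goodrich, F. Uyeda and G. Varghese. 2011. What's the difference? Efficient set reconciliation without prior context. In *SIGCOMM*.

O. Ertl. 2021. SetSketch: Filling the gap between MinHash and HyperLogLog. arXiv:2101.00314.

B. Ghazi, P. Kamath and M. Sudan. 2016. Communication complexity of permutation-invariant functions. In *SODA*. arXiv:1506.00273.

U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

T. S. Han and S. Amari. 1998. Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory*, 44(6).

J. Kallaugher and E. Price. 2020. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*. arXiv:1905.02358.

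J. Körner and K. Marton. 1979. How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25(2).

D. Krithivasan and S. S. Pradhan. 2011. Distributed source coding using Abelian group codes: A new achievable rate-distortion region. *IEEE Transactions on Information Theory*, 57(3).

P. Li and K. W. Church. 2005. Using sketches to estimate two-way and multi-way associations. Technical report, Microsoft Research.

Y. Li, H. L. Nguyen and D. P. Woodruff. 2014. Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

R. Pagh, M. Stöckel and D. P. Woodruff. 2014. Is min-wise hashing optimal for summarizing set intersection? In *PODS*.

R. T. Rockafellar. 1969. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

D. Slepian and J. K. Wolf. 1973. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19(4).

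F. Topsøe. 2000. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4).

D. Wang. 2024. Harmonic decomposition in data sketches. arXiv:2403.15366.
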